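# WAL: The Worst-Case Price of Prior-Free $\sqrt{ST}$ Regret in Piecewise Stationary Bandits Is $\Theta(\log^{1/4}T)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a bandit learner can lose by not knowing the number $S$ of stationary segments in $T$ rounds. The setting is any bandit problem with observed rewards in $[0,1]$, an oblivious environment and a known horizon. Suppose that, at every horizon $n\le T$, an algorithm that is told $S$ attains expected dynamic regret $c\sqrt{Sn}$, for a known $c\ge1$. We give a black-box framework, Wager Augmented Learning (WAL), that is not told $S$ and attains
$$O\Big(c\sqrt{T\,(qS+(\log T)/q)}\Big)$$
for any chosen $q\in[1,\sqrt{\log T}]$. Ignorance of $S$ therefore costs at most $\log T$ extra changes, or alternatively a factor $\log^{1/4}T$. Neither cost can be reduced in general. For every large $T$ we construct a two-action contextual bandit class, with i.i.d. contexts, Bernoulli rewards and $c=10$, on which this trade-off is optimal up to absolute constants.

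## 1 Introduction

A bandit algorithm that runs for long enough will see its environment change, and its designer will rarely know how often. We study this problem in a general model. In round $t$ the learner chooses a policy $\pi_t\in\Pi$ and receives an observation that includes a reward $X_t\in[0,1]$. A *model* specifies the law of the observation under every policy. An *environment* is a sequence of models from a known class $\mathcal M$, fixed before play.

Let $f_t(\pi)$ be the mean reward in round $t$, let $f_t^*=\sup_\pi f_t(\pi)$, and call $\Delta_t(\pi)=f_t^*-f_t(\pi)$ the *gap* of $\pi$. The dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t(\pi_t).$$
In multi-armed, linear and kernelized bandits, a policy is an action. In contextual bandits, it maps contexts to distributions over actions, and the context is part of the observation.

A piecewise stationary (PS) environment has $S$ *segments*, which are the maximal intervals on which the model is constant. More generally, models may carry labels, with only changes of label counted. For example, labelling a contextual model by its mean reward function lets the context law vary freely within a segment. Our upper bounds hold for any labelling.

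Algorithms for PS bandits are *prior-based* if they are tuned with $S$, and *prior-free* otherwise. Prior-based tuning typically gives regret of order $\sqrt{ST}$ [1]. Learning the tuning with an outer bandit algorithm adds a term of order $T^{3/4}$ [6]. Prior-free methods that lose only polylogarithmic factors exist for multi-armed [2], contextual [5] and kernelized bandits [11]. Zhang [16] recently obtained one, with a factor $\log^4T$, for oblivious adversarial multi-armed bandits.

Two frameworks treat general problems. MASTER [15] wraps an optimistic stationary learner, but its logarithmic factors keep its tests inactive at practical horizons [10]. Detection Augmented Learning (DAL) of Gerogiannis, Huang, Bose and Veeravalli [9] combines a stationary learner with a change detector, and explores more after each detected change. Its guarantee also hides logarithms, and it requires detectable, well-separated changes. Its authors argue informally that missed segments should be harmless, because each one costs little.

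These results suggest that knowledge of $S$ is worth nothing, and that the remaining logarithms come from the analysis. Known lower bounds do not contradict this. That of Marinov and Zimmert [13] uses an adaptive adversary. That of Garivier and Moulines [8] constrains algorithms whose stationary regret is below $\sqrt T$. However, DAL's design points to a possible obstacle. A prior-free learner infers $S$ from the changes that it notices, so a missed segment also leaves it wrongly tuned for the next one. We show that this obstacle is real, and we find its worst-case size.

**Contributions.** We give a reduction from prior-based to prior-free learning that uses only an expected regret bound $c\sqrt{Sn}$ for its input. It needs no optimism, minimum change size or change-point separation. One tuning loses only a constant factor whenever $S\ge\log T$. Another loses $O(\log^{1/4}T)$ for all $S$. We then construct a contextual class, depending on $T$, on which both statements and the trade-off between them are optimal. To our knowledge, this is the first proof that prior-free learning can be unboundedly worse than prior-based learning at the $\sqrt{ST}$ rate with an oblivious environment and unrestricted algorithms. It is a bandit analogue of Lepski's price of adaptation in estimation [12].

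Several ingredients come from earlier work. Fresh learners are launched at random times and on many scales in [2, 5, 15]. Zhang [16] separates training rounds from challenge rounds, and retunes when challengers gain. Discarding a learner that falls behind is standard in model selection [14]. The new ingredients are a detector whose wealth distribution stays flat, its analysis without union bounds over time, and the lower bound.

## 2 The WAL Framework

WAL has four components: a bandit algorithm, a detector, a restart schedule and an optional thinning layer. Throughout, $T\ge3$, logarithms are natural, and $C$ is an absolute constant that may change from line to line. Let $J$ be the smallest power of $4$ with $J\ge\log T$.

**Bandit Algorithm.** The input is a family of prior-based algorithms.

**Assumption 2.1.** There is a known $c\ge1$ with the following property. For every $n\le T$ and $s\ge1$, we are given an algorithm $\mathcal B(n,s)$ whose regret is at most $c\sqrt{sn}$ in every environment with $n$ rounds and at most $s$ segments.

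We enlarge $c$ by a factor of at most $\sqrt2$ so that $c^2$ is a power of two. Gaps are nonnegative, and deleting rounds creates no new segments. The bound therefore also holds when a copy is run on at most $n$ rounds that are selected independently of its own randomness and observations. The *current policy* of a copy is the one that it will play when next run.

The detector uses a version of the stationary algorithm with a controlled second moment.

**Proposition 2.2.** Copies of $\mathcal B(\cdot,1)$ can be combined into one algorithm, the *challenger*, with the following property. In any environment with one segment, the sum $Q_n$ of its first $n$ gaps satisfies $(\mathbb EQ_n^2)^{1/2}\le Cc\sqrt n$ for all $n\le T$.

**Detector.** Time is divided into epochs. Each epoch has a planned length $L$, which is a power of two, and runs a fresh *incumbent* $\mathcal B(L,J)$. *Gamblers* enter at random times and bet that a fresh challenger will beat the incumbent.

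The *levels* of the epoch are the integers $i\ge0$ for which $M_i:=L/(2^iJ)\ge c^2$. Set
$$H_i=c\sqrt{M_i},\qquad \eta_i=\frac{\kappa(i+1)}{2^iJH_i},\qquad \varepsilon(w)=\min\{1,c^2/w\},$$
where $\kappa$ is a small absolute constant fixed in Appendix A.4. Since $2^iJH_i=c\sqrt{2^iJL}$,
$$\sum_i\eta_i\le\frac{12\kappa}{c\sqrt{JL}}=\frac{12\kappa}{JH_0}.\tag{1}$$

> **Algorithm 1: One epoch of WAL**
>
> For $t=1,\dots,L$:
>
> 1. **Entry.** Create at most one gambler. For each level $i$ and integer $1\le w\le H_i$, it has level $i$ and initial wealth $w$ with probability $\eta_i(\varepsilon(w)-\varepsilon(w+1))$. Give it a fresh challenger.
> 2. **Play.** Toss a fair coin.
>    - On heads (a *training round*), play the incumbent's current policy and update the incumbent.
>    - On tails (an *audit round*), do not update the incumbent. If no gambler is alive, play the incumbent's current policy.
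>    - If a gambler is alive in an audit round, the youngest one takes control and draws a fair sign $Z$. If $Z=1$, it plays and updates its challenger. If $Z=-1$, it plays the incumbent's current policy. It then draws $Y\in\{-1,1\}$ with mean $ZX_t$.
> 3. **Settlement.** Every live gambler not in control draws its own fair sign $Y$. Each gambler adds its sign to its wealth. If the resulting wealth $w$ is positive, it pays a fee of $1$ with probability $\varepsilon(w)$.
> 4. **Exit.** A gambler with wealth $0$ leaves. A level-$i$ gambler with wealth at least $2H_i$ *wins* and leaves. If some level $i$ has accumulated $i+1$ wins, raise an alarm and end the epoch.

**Restart Schedule.** For a horizon $n\le T$, let $L_{\max}$ be the largest power of two not exceeding $n$, and start with $L=L_{\max}$. After an alarm, halve $L$. After an epoch that runs for $L$ rounds without an alarm, replace $L$ by $\min\{2L,L_{\max}\}$. An epoch with no levels cannot raise an alarm, so $L$ remains an integer. We call this algorithm $\mathrm{WAL}_1$.

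**Thinning.** Let $q=2^m\le\sqrt{\log T}$ with $m\ge1$. The algorithm $\mathrm{WAL}_q$ divides time into $n=\lceil T/q\rceil$ blocks of $q$ rounds and maintains $m+1$ experts. Expert $i<m$ is $\mathcal B(n,s_i)$, where $s_i=4^iJ/q^2$. Expert $m$ is $\mathrm{WAL}_1$ with horizon $n$.

In each block, the experts are assigned distinct rounds uniformly at random. Each expert plays and is updated in its own round, and its reward is added to its score. The other rounds are *shared*. They use the policy of an expert $i$ drawn with probability proportional to $2^{-i}\exp(\mathrm{score}_i/\sqrt n)$. Here policies and scores are those at the start of the block.

An expert $i<m$ is *retired* at the end of the first block in which its score trails that of expert $m$ by more than $h=8c\sqrt{Jn}$. From then on, it copies the policy and reward of expert $m$, and its own round becomes shared.

## 3 Theoretical Insights

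### 3.1 On Detecting Regret

Gamblers enter at wealth $w$ at exactly the rate that offsets the net loss caused there by the fee. Consequently, in a comparison process that dominates the real one, the expected number of level-$i$ gamblers at each wealth never exceeds $\eta_i$. This holds however the incumbent's regret is distributed over time. It controls false alarms without a logarithm in the winning threshold.

The next two statements hold under Assumption 2.1, conditionally on the history before the epoch. Proofs are in the Appendix.

**Proposition 3.1.** With probability at least $7/8$, an epoch raises no alarm while it has met at most $J$ segments.

**Proposition 3.2.** Let $\sigma$ be the number of segments that an epoch meets before it ends. The expected regret of the epoch is at most $Cc\sqrt{L(J+\mathbb E\sigma)}$.

The logarithm enters the regret only through the gamblers' initial wealth, because $\sum_w\varepsilon(w)$ is a harmonic sum.

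### 3.2 On Prior-Free Regret in Piecewise Stationary Environments

Summing over epochs gives an additive bound.

**Theorem 3.3.** Under Assumption 2.1, $\mathrm{WAL}_1$ with horizon $n\le T$ has regret at most
$$Cc\sqrt{(S+\log T)\,n}$$
in every environment with $S$ segments, simultaneously for all $S$.

When $S$ is small, this loses a factor $\sqrt{\log T}$. Thinning reduces that loss in exchange for a larger constant when $S$ is large.

**Theorem 3.4.** Under Assumption 2.1, for every power of two $q\in[1,\sqrt{\log T}]$, the algorithm $\mathrm{WAL}_q$ satisfies
$$R_T\le Cc\sqrt{T\Big(qS+\frac{\log T}{q}\Big)}$$
simultaneously for all $S$. The largest such $q$ gives $R_T\le Cc\,(\log T)^{1/4}\sqrt{ST}$.

Other values of $q$ in this range are handled by rounding down.

**Contextual Bandits.** Consider $K\ge2$ actions, a finite class $\mathcal F$ of mean reward functions, and an arbitrary oblivious sequence of context laws. Count only changes of the reward function. EXP4 with $N$ experts has expected regret at most $\sqrt{2nK\log N}$ against any fixed expert [1, 3]. There are at most $(n|\mathcal F|)^s$ sequences of greedy policies with at most $s$ segments. Taking these as experts gives Assumption 2.1 with $c^2=2K\log(T|\mathcal F|)$. Theorem 3.3 then gives prior-free regret
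$$O\Big(\sqrt{K(S+\log T)\,T\log(T|\mathcal F|)}\Big).$$
Unlike the contextual guarantee of [9], this involves neither the number of contexts, nor their probabilities, nor the size or spacing of the changes.

### 3.3 On the Necessity of the Price

The lower bound uses a class in which a segment reveals essentially nothing until it has been sampled enough times.

**Definition 3.5 (parity class).** Let $\mathcal K$ be the set of powers of two in $[T^{1/8},T^{1/4}]$, and let $D=\max\mathcal K$. Contexts $(z,\xi)$ are i.i.d. and uniform on $\{1/D,2/D,\dots,1\}\times\mathbb F_2^D$. There are two actions, both with Bernoulli rewards.

- The *safe* action has mean $1$ if $z>1/2$, and mean $3/4$ otherwise, in every model.
- In the *null* model, the *risky* action has mean $1/2$.
- There is a model for each $\theta\in\mathbb F_2^D$ whose last nonzero coordinate $k=k(\theta)$ lies in $\mathcal K$. In it, the risky action has mean $\langle\theta,\xi\rangle\in\{0,1\}$ if $z>1/2$ or $z\le1/k$, and mean $1/2$ otherwise.

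Learning $\theta$ takes about $k$ samples, while not knowing it costs about $1/k$ per round. A single sampling rate is therefore right for every $k$, provided that $S$ is known.

**Theorem 3.6.** There is an absolute constant $c_0>0$ such that, for all sufficiently large $T$, the parity class has the following properties.

**(a)** It satisfies Assumption 2.1 with $c=10$.

**(b)** Let $1\le\beta\le\log T$ and $S\ge2$. Suppose that an algorithm has regret at most $\beta\sqrt T$ in the stationary null environment. Then, in some environment with at most $S$ segments, each of length at least $T^{0.6}$, it has
$$R_T\ge\frac{c_0}{\beta}\,\sqrt T\,\min\{S,\log T\}.$$

To notice a run of short segments, the learner must sample one of them well above its average rate. It must be ready to do so on each of about $\log T$ time scales. A maximal inequality shows that this is impossible for runs much shorter than $\log T$ segments.

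On this class, $\mathrm{WAL}_q$ has stationary regret $O(\sqrt{T\log T/q})$ and regret $O(\sqrt{qT\log T})$ at $S=\lceil\log T\rceil$. By part (b), every algorithm with the first guarantee has regret $\Omega(\sqrt{qT\log T})$ at that $S$. The trade-off is thus optimal for each $q$.

**Corollary 3.7.** Let $c_T(\mathcal M)$ be the infimum of the $c\ge1$ for which $\mathcal M$ satisfies Assumption 2.1. Let $c_T^{\rm free}(\mathcal M)$ be the infimum of the $\lambda$ for which one algorithm has $R_T\le\lambda\sqrt{ST}$ for all $S$. Then
$$\sup_{\mathcal M}\frac{c_T^{\rm free}(\mathcal M)}{c_T(\mathcal M)}=\Theta\big(\log^{1/4}T\big).$$
Moreover, if one algorithm has $R_T\le C_1\sqrt{(S+d)T}$ for all $S$ on the parity class, with $C_1$ fixed, then $d=\Omega(\log T)$.

## 4 Summary and Outlook

For oblivious PS bandits with bounded rewards and prior-based regret $c\sqrt{ST}$, the worst-case cost of not knowing $S$ is of order $\log T$ extra changes, or a factor of order $\log^{1/4}T$. WAL attains both, and the trade-off between them, as a black box. The cost persists when change-points are polynomially further apart than $\sqrt T$.

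The lower bound concerns a constructed class. It does not show that multi-armed or linear bandits pay this price, and it remains open to characterize the classes that do. We have not optimized the constants of WAL or evaluated it empirically.

## Appendix A: Theoretical Results

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. When a run is continued past the horizon for the analysis, the last model is repeated.

### A.1 Proof of Proposition 2.2

First fix a horizon $n$ and put $\psi=c\sqrt n$. A *race* starts three fresh copies of $\mathcal B(n,1)$. In each round it runs a uniformly chosen copy and adds the reward to that copy's score. When two scores differ by more than $68\psi$, the race ends and a new one begins.

Condition on the past at the start of a race, and continue its copies until the horizon. Let $G_k(t)$ be the sum of the gaps of copy $k$ through round $t$, and let $G_k$ be its final value. Then
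$$\mathrm{score}_k(t)+G_k(t)-\tfrac13\sum_{u\le t}f_u^*,$$
with the sum taken over the rounds of the race, is a martingale with increments bounded by $2$. Let $N$ be its largest absolute value over $k$ and $t$. Doob's inequality gives $\|N\|_2\le\sqrt{48n}\le7\psi$.

Given the choices of copies, the $G_k$ are independent and have means at most $\psi$. Hence $\mathbb P(\min_kG_k>x)\le(\psi/x)^3$, and so $\|\min_kG_k\|_2\le\sqrt3\,\psi$. Up to and including the last round of the race,
$$G_k(t)\le\min_lG_l+68\psi+1+2N.$$
The total gap of the race therefore has conditional $L^2$ norm at most $C\psi$.

The race can end only if $\max_kG_k+2N>68\psi$. By Markov's inequality this has probability at most $17/68=1/4$. Thus race $j+1$ starts with probability at most $4^{-j}$. By Minkowski's inequality, the total gap of all races has $L^2$ norm at most $C\psi\sum_j2^{-j}$.

The challenger runs this procedure with horizons $1,2,4,\dots$ in turn. Its first $n$ rounds involve only horizons $2^j\le n$, and $\sum_{2^j\le n}2^{j/2}\le4\sqrt n$. ∎

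### A.2 The Comparison Process

Fix an epoch, condition on the past, and number its rounds $1,\dots,L$. Let $\tau$ be its actual last round. For the analysis, continue it until round $L$, ignoring alarms.

Let $\mathcal I$ be the incumbent's run, consisting of the training/audit coins, its internal randomness and its observations. Let $r_t$ be the gap of its current policy in round $t$, and define
$$x_t=\tfrac12r_t\,\mathbf 1\{t\text{ is an audit round}\},\qquad x(I)=\sum_{t\in I}x_t.$$
These quantities are determined by $\mathcal I$.

Give each round $u$ a private source of randomness. It decides the entry in round $u$, and generates everything that the gambler born in round $u$ draws or observes. The sources are independent of each other and of $\mathcal I$. Because the youngest gambler has control, we have the following property.

**(P)** Given $\mathcal I$, the history through round $t$ of the gambler born in round $u$ depends only on the sources of rounds $u,\dots,t$.

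If a gambler controls round $t$ and its challenger's policy has gap $d_t$, then its sign has conditional mean
$$\mathbb E[Y]=(r_t-d_t)/2\le x_t.\tag{2}$$
All other signs have mean $0\le x_t$.

Given $\mathcal I$, we can therefore use extra randomness to raise each sign $Y$ to a sign $Y^*\ge Y$ with conditional mean exactly $x_t$. The *shadow* of a gambler starts with the same wealth and follows step 3 with the signs $Y^*$. It uses the same uniform random variables to decide its fees. It continues with fresh randomness after the real gambler leaves, and it stops at wealth $0$.

For each $U$, the map $w\mapsto w-\mathbf 1\{U<\varepsilon(w)\}$ is nondecreasing. So a shadow is at least as wealthy as its gambler for as long as the gambler lives. The signs $Y^*$ in a round are conditionally independent, and their laws do not depend on the past. Hence shadows born in different rounds are independent given $\mathcal I$.

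**Lemma A.1.** Condition on $\mathcal I$. Fix an interval $I$, a level $i$ and a number $B\ge2H_i$. Consider the level-$i$ shadows born in $I$.

(i) After the entry step of any round, the expected number with wealth in $[1,B)$ is at most $\eta_iB$.

(ii) The expected number that end some round of $I$ with wealth at least $B$ is at most $4\eta_i(|I|/B+x(I))$.

*Proof.* We show by induction that, after each entry step, the expected number at each wealth $w\ge1$ is at most $\eta_i$. Adding the signs replaces this number by a convex combination of the numbers at $w-1$ and $w+1$, so it preserves the bound. After the fee, the number is at most $\eta_i(1-\varepsilon(w)+\varepsilon(w+1))$. The next entry adds at most $\eta_i(\varepsilon(w)-\varepsilon(w+1))$. This proves (i).

For (ii), freeze each shadow when it ends a round with wealth at least $B$. Give it the potential $\phi(w)=(w-B/2)_+^2$. New shadows have potential zero, and fees cannot increase the potential. Also,
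$$\phi(w+Y^*)\le\phi(w)+2(w-B/2)_+Y^*+1.$$
So an unfrozen shadow gains at most $1+Bx_t$ in expectation in round $t$. By (i), the expected total potential at the end of $I$ is at most $\eta_iB(|I|+Bx(I))$. Each frozen shadow has potential at least $B^2/4$. ∎

### A.3 Proof of Proposition 3.1

Let $I$ be the part of $[1,L]$ covered by the first $J$ segments of the epoch. The coin in round $t$ is independent of $r_t$. So $\mathbb Ex(I)$ is half of the incumbent's regret on the training rounds of $I$, and is at most $\frac12c\sqrt{JL}$. With probability at least $15/16$, we therefore have $x(I)\le8c\sqrt{JL}$.

Condition on such an $\mathcal I$, and apply Lemma A.1(ii) with $B=2H_i$. The number of level-$i$ wins in $I$ is bounded by a sum of independent indicators, one for each birth round. This sum has mean at most
$$4\eta_i\Big(\frac{L}{2H_i}+8c\sqrt{JL}\Big)\le34\kappa(i+1).$$
A sum of independent indicators with mean $\mu$ reaches $k$ with probability at most $\mu^k/k!$. The probability of an alarm in $I$ is thus at most $\sum_{k\ge1}(34e\kappa)^k$, which is at most $1/16$ for $\kappa\le1/1600$. ∎

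### A.4 Proof of Proposition 3.2

Fix a level $i$, and write $M=M_i$, $H=H_i$ and $\eta=\eta_i$. Define
$$n_j=2^jc^2,\qquad\psi_j=c\sqrt{n_j}=2^{j/2}c^2\qquad(0\le j\le j^*),$$
where $n_{j^*}=M$, and put $n_{-1}=0$.

Let $I$ be an interval of at most $M$ rounds inside one segment. For $y\in[0,1]^I$, let $y(u,n)$ be the sum of $y_t$ over $t\in I\cap[u,u+n)$. Call a birth round $u\in I$ and an initial wealth $w$ *sufficient for $y$* if
$$y(u,M)\ge4H\quad\text{and}\quad\sum_{j=0}^{j^*}\Big(\frac{a\psi_j}{w+y(u,n_{j-1})}\Big)^2\le\frac12.\tag{3}$$
Here $a\ge1$ is an absolute constant chosen in the next proof. Increasing $y$ or $w$ preserves (3). Set
$$A=1000a^2,\qquad\kappa=\frac1{100(A+2)}.$$

The first lemma shows that a sufficient pair is likely to win. The second shows that sufficient pairs are plentiful. The third accounts for interference between gamblers.

**Lemma A.2.** Condition on $\mathcal I$ and on the sources of the rounds after $u$. For $t\ge u$, put
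$$y^{(u)}_t=x_t\,\mathbf 1\{\text{no gambler born after }u\text{ is alive in round }t\}.$$
Suppose that a level-$i$ gambler is born in round $u$ with wealth $w$, and that $(u,w)$ is sufficient for $y^{(u)}$. Then it wins by the end of $I$ with probability at least $1/2$.

*Proof.* Write $y=y^{(u)}$. By (P), the conditioning fixes $y$ and the rounds available to the gambler. By (2), its sign plus any gap incurred by its challenger has conditional mean $y_t$. Its wealth after $k$ rounds is therefore
$$w_k=w+y(u,k)-Q_k-F_k+N_k.$$
Here $Q_k$ is the challenger's total gap in these rounds, $F_k$ is the sum of the conditional fee probabilities, and $N$ is a martingale with increments bounded by $3$. We stop $Q$ and $N$ when the gambler leaves or $I$ ends.

Given the signs $Z$, the challenger runs on an initial part of a fixed subsequence of $I$. By Proposition 2.2 and Doob's inequality, we can choose $a$ so that
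$$\Xi_j:=Q_{n_j}+\max_{k\le n_j}|N_k|+6\psi_j$$
satisfies $\|\Xi_j\|_2\le a\psi_j/2$. By (3) and Markov's inequality for $\Xi_j^2$, with probability at least $1/2$ we have
$$\Xi_j\le\tfrac12\big(w+y(u,n_{j-1})\big)\quad\text{for all }j.$$

On this event we claim that, until the gambler leaves,
$$F_k\le2c\sqrt k\qquad\text{and}\qquad w_k\ge\tfrac12\big(w+y(u,k)\big)+4c\sqrt k.$$
For $n_{j-1}<k\le n_j$, the first inequality and the bound on $\Xi_j$ imply the second. The second implies that the next fee has probability at most $\varepsilon(w_k-1)\le c/\sqrt{k+1}$. The first fee has probability at most $1\le c$. The claim follows by induction.

Thus the gambler is never ruined. If it has not won earlier, its wealth at the end of $I$ is at least $y(u,M)/2\ge2H$. ∎

Let $W_u(y)$ be the sum of $\varepsilon(w)-\varepsilon(w+1)$ over the integers $1\le w\le H$ for which $(u,w)$ is sufficient for $y$.

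**Lemma A.3.** If $y(I)\ge AH/2$, then $\sum_{u\in I}W_u(y)\ge H$.

*Proof.* Let $I'=\{u\in I:y(u,M)\ge4H\}$. This is an initial part of $I$, and $y(I')\ge y(I)-4H$. For $u\in I'$, put
$$v_l(u)=\min\Big\{1,\Big(\frac{4a\psi_l}{y(u,n_l)}\Big)^2\Big\}.$$
Since $y(u,n_0)\le c^2=\psi_0$, we have $v_0(u)=1$. Let $j(u)$ be the largest $j$ with $\sum_{l=j}^{j^*}v_l(u)\ge1$.

*Step 1: sufficient pairs near $u$.* Suppose that $u\in I'$ and $l\ge j(u)$, and that $u'\in I$ satisfies $u-2n_l\le u'\le u$. We claim that $(u',w)$ is sufficient whenever $w\ge6a\psi_l$.

The first condition in (3) holds because $u'\in I'$. In the second, the terms with $j\le l+2$ sum to at most $8a^2\psi_l^2/w^2\le1/4$. For $j\ge l+3$, we have $y(u',n_{j-1})\ge y(u,n_{j-2})$, $\psi_j=2\psi_{j-2}$ and $v_{j-2}(u)<1$. So term $j$ is at most $v_{j-2}(u)/4$. These terms sum to at most $1/4$ by the definition of $j(u)$.

*Step 2: double counting.* For each $l$, cut $I$ from the left into blocks of length $n_l$. Mark a block if it contains some $u\in I'$ with $j(u)\le l$. Let $N_l$ be the number of marked blocks. Let $U_l$ be the set of rounds that are sufficient with every wealth $w\ge6a\psi_l$. By Step 1, the block preceding a marked block lies in $U_l$. Hence $|U_l|\ge(N_l-1)n_l$.

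Within one block, $y(u,n_l)$ is at least the sum of $y$ from $u$ to the end of the block. The sum of $y_uv_l(u)$ over the block is therefore at most
$$\int_0^\infty\min\{1,(4a\psi_l/z)^2\}\,dz=8a\psi_l.$$
Using $\psi_l/n_l=2^{-l/2}$ and $\sum_l\psi_l\le4H$, we obtain
$$y(I')\le\sum_{u\in I'}y_u\sum_{l\ge j(u)}v_l(u)\le8a\sum_lN_l\psi_l\le8a\sum_l2^{-l/2}|U_l|+32aH.\tag{4}$$

*Step 3: entry probabilities.* Let $l$ be the least index with $u\in U_l$. Telescoping gives
$$W_u(y)\ge\varepsilon(\lceil6a\psi_l\rceil)-\varepsilon(\lfloor H\rfloor+1)\ge\frac{2^{-l/2}}{7a}-\frac{c^2}{H}.$$
This also holds when the range of wealths is empty, since the middle expression is then nonpositive. We have $\sum_{l'\ge l}2^{-l'/2}\le4\cdot2^{-l/2}$ and $|I|c^2/H\le H$. Summing over $u$ and using (4) gives
$$\sum_uW_u(y)\ge\frac1{28a}\sum_l2^{-l/2}|U_l|-H\ge\frac{y(I)-36aH}{224a^2}-H\ge H.\qquad∎$$

**Lemma A.4.** Condition on $\mathcal I$, and suppose that $AH\le x(I)\le(A+1)H$. Let $E$ be the event that some level-$i$ gambler born in $I$ wins by the end of $I$. Then $\mathbb P(E)\ge\eta H/4$.

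*Proof.* Put $y_t=x_t\mathbf 1\{\text{no gambler born in }I\text{ is alive in round }t\}$. Apply both parts of Lemma A.1 at every level, with $B=2H_0$. We have $|I|\le H_0^2$ and $x(I)\le(A+1)H_0$. By (1), for each $t\in I$, the probability that some gambler born in $I$ is alive in round $t$ is at most
$$(4A+8)H_0\sum_{i'}\eta_{i'}\le12\kappa(A+2)\le\tfrac18.$$
Markov's inequality then gives $\mathbb P(y(I)\ge x(I)/2)\ge3/4$.

Let $E_{>u}$ be the event $E$ restricted to gamblers born after $u$. Decompose $E$ according to the last birth round that produces a level-$i$ win. By (P) and Lemma A.2,
$$\mathbb P(E)\ge\frac\eta2\sum_{u\in I}\mathbb E\big[\mathbf 1\{E_{>u}^c\}\,W_u(y^{(u)})\big].$$
Now $E^c\subseteq E_{>u}^c$, and $y^{(u)}_t\ge y_t$ for $t\ge u$. Lemma A.3 gives
$$\mathbb P(E)\ge\frac\eta2\,\mathbb E\Big[\mathbf 1\{E^c\}\sum_uW_u(y)\Big]\ge\frac{\eta H}2\Big(\frac34-\mathbb P(E)\Big).$$
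The result follows because $\eta H\le1$. ∎

We now bound the two parts of the epoch's regret.

*The incumbent's gaps.* Given $\mathcal I$, partition $[1,L]$ from left to right. Close an interval $I$ as soon as $x(I)\ge AH$, or $|I|=M$, or it reaches the end of a segment or of $[1,L]$. Every interval has $x(I)\le(A+1)H$. Call it *heavy* if $x(I)\ge AH$.

At most $\sigma+L/M$ intervals that are not heavy begin by round $\tau$. By (P), the events of Lemma A.4 for different heavy intervals are independent. The epoch has ended once $i+1$ of them have occurred. So the expected number of heavy intervals that begin by round $\tau$ is at most
$$\frac{4(i+1)}{\eta H}=\frac{4L}{\kappa M}.$$
The coin in round $t$ is independent of $r_t$ and of $\{t\le\tau\}$. Therefore
$$\mathbb E\sum_{t\le\tau}r_t=4\,\mathbb E\sum_{t\le\tau}x_t\le CH_i\big(\mathbb E\sigma+2^iJ\big).\tag{5}$$

*The cost of the gamblers.* By (2), the expected gap of the policy played in round $t$ equals $r_t$ minus the expected sum of all signs in that round. Wealth is never negative, so the signs of any one gambler sum to at least minus its initial wealth. The regret of the epoch thus exceeds the left side of (5) by at most the expected total initial wealth. By summation by parts and (1), this is at most
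$$L\sum_i\eta_i\sum_{w\le H_i}\varepsilon(w)\le2c^2JL\sum_i\eta_i\le24\kappa c\sqrt{JL}.\tag{6}$$

*Choice of level.* Put $\bar\sigma=J+\mathbb E\sigma$. If $L<2c^2\bar\sigma$, the regret is at most $L\le c\sqrt{2L\bar\sigma}$. Otherwise, the integer $i\ge0$ with $\bar\sigma\le2^iJ<2\bar\sigma$ is a level, and $H_i\le c\sqrt{L/\bar\sigma}$. Adding (5) and (6) proves the proposition. ∎

### A.5 Proof of Theorem 3.3

Let $N$ be the number of epochs. Epoch $e$ has planned length $L_e$ and meets $\sigma_e$ segments.

The epochs that are completed without an alarm have total length at most $n$. Each of them increases $L$ by at most $L_e$, while each alarm decreases it by $L_e/2$. So the planned lengths of the epochs with alarms sum to at most $4n$. Including one epoch cut short by the horizon, we get $\sum_eL_e\le6n$.

There are no more doublings than halvings, and at most one epoch is completed at length $L_{\max}$. Hence $N\le2\cdot\#\{\text{alarms}\}+2$. At most $S/J$ epochs meet more than $J$ segments. By Proposition 3.1, the expected number of alarms is at most $S/J+\mathbb EN/8$. It follows that $\mathbb EN\le3(S/J+1)$.

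Since $\sum_e\sigma_e\le S+N$, we have $\mathbb E\sum_e(J+\sigma_e)\le7(S+J)$. By Proposition 3.2 and the Cauchy–Schwarz inequality, the regret is at most
$$Cc\sqrt{\mathbb E\sum_eL_e\cdot\mathbb E\sum_e(J+\sigma_e)}\le Cc\sqrt{n(S+J)}.$$
Finally, $J\le4\log T$. ∎

### A.6 Proof of Theorem 3.4

The case $q=1$ is Theorem 3.3, so let $q\ge2$. Let $G_i$ be the total gap that expert $i$ would incur in its assigned rounds if it were never retired. Given the assignments, the $G_i$ are independent. Their conditional means are at most $c\sqrt{s_in}$ when $i<m$ and $s_i\ge S$, and at most $Cc\sqrt{(S+J)n}$ when $i=m$.

Let $X_{i,b}$ and $g_{i,b}$ be the reward and gap of expert $i$ in block $b$. After retirement these are the reward and gap of expert $m$. Put $G_i'=\sum_bg_{i,b}$.

*Retirement.* Given the earlier blocks, $X_{i,b}+g_{i,b}\in[0,2]$ has mean equal to the average of $f_t^*$ over block $b$. This mean is the same for every $i$. By the maximal Azuma–Hoeffding inequality, all the centered partial sums lie in $[-h/4,h/4]$, except on an event of probability at most
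$$2(m+1)e^{-h^2/(32n)}\le2(m+1)T^{-2}.$$
That event contributes at most $2$ to each $\mathbb EG_i'$.

Outside it, the lead of expert $m$ over expert $i$ is always within $h/2$ of $\sum_b(g_{i,b}-g_{m,b})$. The lead is at most $h+1$ up to retirement, and retirement forces $G_i>h/2$. Hence
$$G_i'\le G_m+2h\qquad\text{and}\qquad G_i'\le G_i+\frac{2G_iG_m}{h}.$$
Taking expectations, and using conditional independence in the second bound, gives
$$\mathbb EG_i'\le Cc\sqrt{(S+J)n}\ \text{ for all }i,\qquad\mathbb EG_i'\le Cc\sqrt{s_in}\ \text{ if }i<m\text{ and }s_i\ge S.\tag{7}$$
The second estimate uses $S\le s_i\le J$.

*Shared rounds.* Let $i^*$ be the least $i<m$ with $s_i\ge S$, or $m$ if there is none. Put $\gamma=\sqrt S+\sqrt{s_0}$, and recall that $s_0=J/q^2\ge1$. The definition of $i^*$ and (7) give
$$i^*+1\le2^{i^*}\le2\gamma/\sqrt{s_0},\qquad\mathbb EG'_{i^*}\le Cc\gamma\sqrt n.$$

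For $n$ rounds of rewards in $[0,1]$, exponential weights with rate $\zeta$ and prior $p$ has regret at most $\zeta^{-1}\log(1/p_i)+\zeta n/8$ against expert $i$ [4, 7]. With our parameters this is at most $(i+1)\sqrt n$. The conditional mean of $g_{i,b}$ is the block average of the gap of expert $i$'s policy. So the regret in the shared rounds is at most
$$q\big(\mathbb EG'_{i^*}+(i^*+1)\sqrt n\big)\le Cqc\gamma\sqrt n.$$

*Assigned rounds.* These cost at most $\sum_i\mathbb EG_i'$. The terms with $i^*\le i<m$ are bounded by a geometric series. By (7), the whole sum is at most $C(i^*+1)c\sqrt{(S+J)n}$. This is again at most $Cqc\gamma\sqrt n$. When $S\le J$, use $i^*+1\le2\gamma/\sqrt{s_0}$ and $\sqrt{J/s_0}=q$. When $S>J$, use $i^*+1\le q$.

Since $n\le2T/q$, the total regret is at most $Cc\big(\sqrt{qST}+\sqrt{JT/q}\big)$. ∎

### A.7 Proof of Theorem 3.6

**Part (a).** We may assume that $s\le n$. Put $\alpha=\sqrt{s/n}$. When $z>1/2$, play the risky action with probability $\alpha$, and call such a round a *sample*. Call $\theta$ *active* if there have been at least $2k(\theta)$ samples and $\langle\theta,\xi\rangle$ equals the reward in each of the last $2k(\theta)$. When $z\le1/2$, play the risky action exactly when some active $\theta$ has $z\le1/k(\theta)$ and $\langle\theta,\xi\rangle=1$.

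The samples cost at most $\alpha n/2$ in expectation.

Call $\theta$ *spurious* if it is active but was not the true model at any of the last $2k(\theta)$ samples. Given the sampling times, $\theta$ fits each sample from another model independently with probability $1/2$. There are fewer than $2^k$ vectors with $k(\theta)=k$. So the probability that some vector is spurious in a given round is at most $\sum_{k\in\mathcal K}2^{-k}\le1/T$. Such rounds cost at most $1$ in total.

Any other mistake is of one of two kinds. Either the true $\theta$ is not yet active, or a vector $\theta$ from an earlier segment is still active. In both cases $z\le1/k$, where $k=k(\theta)$. Also, fewer than $2k$ samples have been taken since the start, or since the end, of a segment with model $\theta$.

Each round is a sample with probability $\alpha/2$. Each of these two periods therefore has expected length at most $4k/\alpha$. By Wald's identity, each contains at most $4/\alpha$ rounds with $z\le1/k$ in expectation. The regret is thus at most
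$$\alpha n/2+8s/\alpha+1\le10\sqrt{sn}.$$

**Part (b).** Let $T'$ be the largest power of two not exceeding $T$. We consider only the first $T'$ rounds. For large $T$, we have $\Lambda:=|\mathcal K|\ge(\log T)/8$. Let $G$ and $b$ be the largest powers of two with
$$G\le\frac{T'}{16\beta\sqrt T},\qquad b\le\min\{S-1,\Lambda/2\}.$$
Then $G\ge\sqrt T/(64\beta)$ and $b\ge\min\{S,\log T\}/32$. For $k\in\mathcal K$, put $\ell_k=kG/2$. For large $T$, we have $8k\le G$, $\ell_k\ge T^{0.6}$ and $b\ell_k\le T'$.

*Step 1: some window is sampled thinly.* Run the algorithm in the null environment. Each risky play costs at least $1/4$, so their expected number is at most $4\beta\sqrt T$. Call a dyadic interval $I$ *dense* if it contains more than $|I|/G$ risky plays.

The maximal dense intervals are disjoint. Their expected total length is therefore at most $4\beta\sqrt T\,G\le T'/4$. Let $p_\ell T'$ be the expected total length of those of length $\ell$. Then $\sum_\ell p_\ell\le1/4$.

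A *$k$-window* is a dyadic interval of length $b\ell_k$. It consists of $b$ *cells* of length $\ell_k$. A dense cell lies in a maximal dense interval of some length $\ell\ge\ell_k$, and such an interval meets at most $1+\ell/(b\ell_k)$ windows. So the expected fraction of $k$-windows that contain a dense cell is at most
$$\frac{b\ell_k}{T'}\sum_{\ell\ge\ell_k}\frac{p_\ell T'}{\ell}\Big(1+\frac{\ell}{b\ell_k}\Big)=\sum_{\ell\ge\ell_k}p_\ell\Big(\frac{b\ell_k}{\ell}+1\Big).$$
For each $\ell$, we have $\sum_{k:\ell_k\le\ell}\ell_k/\ell\le2$. The average of the last display over $k\in\mathcal K$ is thus at most $\frac14(2b/\Lambda+1)\le\frac12$.

Hence there are a fixed $k$ and a fixed $k$-window $W$ with the following property. With null probability at least $1/2$, every cell of $W$ contains at most $k/2$ risky plays.

*Step 2: changes in that window are invisible.* Use the null model before $W$. On each cell of $W$, use an independent, uniformly random $\theta$ with $k(\theta)=k$. Keep the last model until round $T$. This environment is drawn before play. It has at most $b+1\le S$ segments, each of length at least $\ell_k$.

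Let $\bar\xi$ denote the first $k-1$ coordinates of $\xi$. Let $E$ be the event that, in each cell, there are at most $k/2$ risky plays and their vectors $\bar\xi$ are linearly independent. A fresh $\bar\xi$ lies in a given subspace of dimension at most $k/2$ with probability at most $2^{1-k/2}$. A union bound over all rounds gives
$$\mathbb P_{\rm null}(E)\ge\tfrac12-T2^{1-k/2}.$$

On linearly independent vectors $\bar\xi$, the parities $\langle\theta,\xi\rangle$ of a uniformly random $\theta$ with $k(\theta)=k$ are independent fair bits. Contexts and safe rewards have the same law in all models. So every transcript through the end of $W$ that lies in $E$ has the same probability in the random environment as in the null environment. In particular, so does $E$.

*Step 3: the invisible changes are costly.* Call a round of $W$ *valuable* if $z\le1/k$ and $\langle\theta,\xi\rangle=1$ for the current $\theta$. Given the environment, rounds are valuable independently with probability $1/(2k)$. Their expected number is $bG/4$. By Chernoff's bound, there are at least $bG/8$ of them, except with probability $e^{-bG/32}$.

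On $E$, the window contains at most $bk/2\le bG/16$ risky plays. For large $T$, with probability at least $1/4$, the algorithm therefore plays safe in at least $bG/16$ valuable rounds. It loses $1/4$ in each of them. Its regret, averaged over the environment, is at least
$$\frac{bG}{256}\ge2^{-19}\,\frac{\sqrt T\,\min\{S,\log T\}}{\beta}.$$
Some fixed environment attains this bound. ∎

### A.8 Proof of Corollary 3.7

The upper bound is Theorem 3.4. For the lower bound, take the parity class, which has $c_T\le10$. Suppose that one algorithm has $R_T\le\lambda\sqrt{ST}$ for all $S$. We may assume that $1\le\lambda\le\log T$. Apply Theorem 3.6(b) with $\beta=\lambda$ and $S=\lceil\log T\rceil$. This gives $\lambda^2\sqrt{\lceil\log T\rceil}\ge c_0\log T$, so $\lambda=\Omega(\log^{1/4}T)$.

For the last claim, we may assume that $C_1\ge1$ and $0\le d\le\log T$. Take the same $S$, and $\beta=C_1\sqrt{1+d}$. Then
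$$C_1^2\sqrt{(1+d)(S+d)}\ge c_0\log T,$$
which forces $d=\Omega(\log T)$. ∎
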